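# Exact decentralized set-valued state estimation and prediction from non-deterministic chains: A short proof

Claude

*Autonomous unpublished manuscript*

*Abstract*— Bajcinca and Kouhi showed that the state sets of a state machine are recovered exactly by intersecting those of distributed machines. Their result assumes that the machine, or a suitable quotient of it, is split into non-deterministic chains, and that the symbols of each chain are decomposed consistently, with labels of their own. We prove both forms of this theorem, for estimates and predictions at once, by a single backward pass along trajectories. No recursion for state sets and no calculus of injective set-valued maps is needed. The argument works with a reflexive relation in place of the equivalence that defines the quotient. It therefore also covers machines for which the state relation proposed in the original work is not transitive.

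## I. Introduction

A set-valued estimator returns all states that are compatible with an observed string of symbols. In a decentralized scheme, several estimators each observe a coarse version of the string, and their results are intersected. The intersection may be too large, since different estimators may justify the same state by different trajectories. The design problem is to choose the coarse observations so that no spurious state survives.

Following work on input/state/output machines [3], Bajcinca, Kouhi, Nenchev and Raisch [2] introduced "non-deterministic chains" and proved exactness for machines that split into such chains. Their proof expands an intersection of unions of state sets and derives a recursion over the observation interval. Bajcinca and Kouhi gave a second proof [1, Theorem 1] and an extension to quotient machines [1, Theorem 2]. They use recursive formulas and injective set-valued maps to show that certain prediction sets are pairwise disjoint. They then treat estimates by a further computation, and finally transfer disjointness from the quotient to the original machine. We know of no other proofs.

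This article replaces those steps by one observation: *a trajectory that justifies a state of the intersection to the first estimator already carries the true string.* Its proof takes one paragraph and uses only the definitions.

The chain conditions, and the insight that backward uniqueness yields exactness, are due to [1], [2]. Retracing a path from its final state is classical, as in information-lossless automata [4], [5] and left-resolving graphs [6]. Taking one trajectory per observer is familiar from decentralized diagnosis [7]. Our contribution is the direct argument and its formulation for a reflexive relation, which makes both theorems of [1] instances of one statement.

Section II fixes the notation. Section III contains the proof and recovers the results of [1], with an example showing why transitivity is best avoided.

## II. Preliminaries

### A. State machines

A *state machine* $P=(X,W,\Delta,X_0)$ has a state space $X$, a finite external signal space $W$, transitions $\Delta\subseteq X\times W\times X$, and initial states $X_0\subseteq X$. The set $X$ is arbitrary, so hybrid machines are included. A *trajectory* is a pair $(w,x)$ of sequences $w:\mathbb N_0\to W$ and $x:\mathbb N_0\to X$ such that $x(0)\in X_0$ and

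$$(x(\ell),w(\ell),x(\ell+1))\in\Delta\qquad(\ell\in\mathbb N_0).\tag{1}$$

In [1], every state is assumed to be initial and to have an outgoing transition. Our proof uses neither assumption.

### B. State sets

For integers $0\le\tau\le t$, write $w|_{[\tau,t]}$ for the string $w(\tau)\ldots w(t)$. Its *estimated* and *predicted* state sets are

$$\chi(w|_{[\tau,t]}):=\{x(t);\ (w',x)\text{ a trajectory},\ w'|_{[\tau,t]}=w|_{[\tau,t]}\},\tag{2a}$$

$$\rho(w|_{[\tau,t]}):=\{x(t+1);\ (w',x)\text{ a trajectory},\ w'|_{[\tau,t]}=w|_{[\tau,t]}\}.\tag{2b}$$

## III. Decentralized computation

### A. Signal space decomposition

Partition $W$ into *blocks* $\Omega_1,\ldots,\Omega_r$, and let $p\ge1$. The construction of [1, (20)–(21)] encodes each block by an arbitrary injection $\Omega_j\to V_{j,1}\times\cdots\times V_{j,p}$. Let $V_k$ be the disjoint union of $V_{1,k},\ldots,V_{r,k}$, and let $\mathcal A_k:W\to V_k$ return the $k$th coordinate. We call $\mathcal A_1,\ldots,\mathcal A_p$ a *blockwise decomposition*. By construction,

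$$\mathcal A_k(\omega)=\mathcal A_k(\omega')\text{ for some }k\ \Rightarrow\ \omega,\omega'\text{ lie in the same block},\tag{3a}$$

$$\mathcal A_k(\omega)=\mathcal A_k(\omega')\text{ for all }k\ \Rightarrow\ \omega=\omega'.\tag{3b}$$

Both properties belong to the setting of [1]: (3a) is stated and used there after equation (22), and (3b) is the consistency condition (7).

### B. Distributed state machines

The *distributed machine* $P_k=(X,V_k,\Delta_k,X_0)$ arises by relabeling:

$$\Delta_k:=\{(\xi,\mathcal A_k(\omega),\eta);\ (\xi,\omega,\eta)\in\Delta\}.\tag{4}$$

Its trajectories are exactly the pairs $(\mathcal A_k\circ w',x)$, where $(w',x)$ is a trajectory of $P$. Indeed, each transition of $P_k$ lifts to a transition of $P$ between the same two states. The state sets (2) of $P_k$ are denoted by $\chi_k$ and $\rho_k$.

### C. Non-deterministic chains

*Definition 1:* Let $\sim$ be a reflexive relation on $X$. The blocks form a *chain partition relative to* $\sim$ if any two transitions $(\xi,\omega,\eta)$ and $(\xi',\omega',\eta')$ whose symbols lie in the same block satisfy

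(i) $\xi\sim\xi'\ \Rightarrow\ \omega=\omega'$,

(ii) $\eta\sim\eta'\ \Rightarrow\ \xi\sim\xi'$.

When $\sim$ is equality, this says precisely that the transitions over each block form a *non-deterministic chain* [1, Definition 2]. The additional conclusion $\omega=\omega'$ in condition (ii) of [1] follows from (i). A machine with a chain partition relative to equality is called *chain-decomposable*.

*Theorem 1:* Let $P$ be a state machine with a chain partition relative to a reflexive relation $\sim$, and let $\mathcal A_1,\ldots,\mathcal A_p$ be any blockwise decomposition for this partition. Then, for every string $w|_{[\tau,t]}$ and with $v_k=\mathcal A_k\circ w$,

$$\bigcap_{k=1}^p\chi_k(v_k|_{[\tau,t]})=\chi(w|_{[\tau,t]}),\tag{5a}$$

$$\bigcap_{k=1}^p\rho_k(v_k|_{[\tau,t]})=\rho(w|_{[\tau,t]}).\tag{5b}$$

*Proof:* Relabeling a trajectory of $P$ gives the inclusions $\supseteq$. For the converse, put $s=t$ in case (5a) and $s=t+1$ in case (5b), and let $\xi$ belong to the left-hand side. For each $k$ there is then a trajectory $(w_k,x_k)$ of $P$ with

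$$x_k(s)=\xi,\qquad \mathcal A_k(w_k(\ell))=\mathcal A_k(w(\ell))\quad(\tau\le\ell\le t).\tag{6}$$

Fix $k$. For $\ell\in[\tau,t]$, both $w_1(\ell)$ and $w_k(\ell)$ lie in the block of $w(\ell)$ by (3a), so Definition 1 applies to the two transitions taken at time $\ell$. Reflexivity gives $x_1(s)\sim x_k(s)$. Stepping backward with (ii), we get $x_1(\ell)\sim x_k(\ell)$ for all $\ell\in[\tau,s]$. By (i), $w_1=w_k$ on $[\tau,t]$, and hence $\mathcal A_k\circ w_1=\mathcal A_k\circ w$ there by (6). As $k$ was arbitrary, (3b) yields $w_1=w$ on $[\tau,t]$. Thus the trajectory $(w_1,x_1)$ places $\xi$ in the right-hand side. ∎

Taking $\sim$ to be equality gives [1, Theorem 1].

### D. Quotient state machines

Let $Q$ be an equivalence relation on $X$, with classes $[\xi]$. The *quotient machine* $P/Q$ has these classes as states. Its transitions are the triples $([\xi],\omega,[\eta])$ with $(\xi,\omega,\eta)\in\Delta$.

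*Corollary 1:* Let $Q$ be any equivalence relation on $X$. If a partition of $W$ splits $P/Q$ into non-deterministic chains, then every blockwise decomposition for that partition satisfies (5a) and (5b) for the original machine $P$.

*Proof:* Since $[\xi]=[\xi']$ means $(\xi,\xi')\in Q$, the chain conditions for $P/Q$ are exactly (i) and (ii) for $P$ relative to $Q$. Apply Theorem 1. ∎

This contains [1, Theorem 2], which makes one particular choice of $Q$. Both exactness theorems are now proved. The rest of this section concerns that choice and the existence of chain partitions.

Write $(\xi,\xi')\in M$ if some string, possibly empty, labels paths from $\xi$ and from $\xi'$ to a common state. This *merging relation* is reflexive and symmetric. Under the standing assumptions of [1], it is the relation proposed for $Q$ in [1, Lemma 1].

*Proposition 1:* A chain partition relative to a reflexive relation $\sim$ exists if and only if

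$$(\xi,\omega,\eta),\ (\xi',\omega,\eta')\in\Delta,\quad\eta\sim\eta'\quad\Rightarrow\quad\xi\sim\xi'.\tag{7}$$

For every state machine, $M$ satisfies (7).

*Proof:* Condition (7) is the case $\omega=\omega'$ of (ii), so it is necessary. It is sufficient because, for blocks consisting of single symbols, (i) is trivial and (ii) is (7). Finally, if a string $u$ leads from $\eta$ and $\eta'$ to a common state, then $\omega u$ does so from $\xi$ and $\xi'$. ∎

In particular, $P/M$ is chain-decomposable whenever $M$ is an equivalence, which recovers [1, Lemma 1]. As in [1], the existence of a partition does not guarantee blocks with more than one symbol.

However, $M$ need not be transitive. Theorem 1 is unaffected, since it applies to $M$ directly. If a quotient is wanted, one can intersect all equivalence relations satisfying (7), of which $X\times X$ is one. The intersection again satisfies (7), and so gives the finest chain-decomposable quotient. This is a backward form of the state merging of Angluin [8] and the folding of Stallings [9]. Using $M$ directly can be strictly better.

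*Example 1:* Let $X=X_0=\{1,2,3,4\}$ and $W=\{a,b,c,d,e,f\}$, with the following transitions.

| $a$ | $b$ | $c$ | $d$ | $e$ | $f$ |
|---|---|---|---|---|---|
| $1\to2,\ 2\to2$ | $2\to2,\ 3\to2$ | $3\to3,\ 4\to1$ | $1\to1$ | $3\to3$ | $4\to4$ |

The only pairs of distinct states with a common outgoing symbol are $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. The first two merge in one step. The third can move only to $\{1,3\}$, which has no common outgoing symbol. Hence $M$ relates $1$ with $2$, and $2$ with $3$, but no other distinct states. It is not transitive.

The transitive closure of $M$ has classes $\{1,2,3\}$ and $\{4\}$. It violates (7) at the symbol $c$, so its quotient is not chain-decomposable. In fact, an equivalence satisfying (7) must identify $1,2,3$ because of $a$ and $b$, and then $3,4$ because of $c$. The only chain-decomposable quotient therefore has one state. There, (i) forces singleton blocks, and no symbols can be aggregated.

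Relative to $M$, on the other hand, $\{a\},\{b\},\{c\},\{d,e,f\}$ is a chain partition. The singleton blocks are covered by (7), and $d,e,f$ label loops at pairwise unrelated states. Let $\mathcal A_1$ identify only $d$ with $e$, and let $\mathcal A_2$ identify only $d$ with $f$. Both signal spaces shrink, and the scheme is exact by Theorem 1. ∎

## IV. Conclusions

For a blockwise decomposition of a chain partition, exactness follows by tracing the estimators' trajectories backward from their common state. Their states stay related, so their symbols agree, and consistency identifies these symbols with the true ones. This one argument covers estimation and prediction, for chain-decomposable machines and for chain-decomposable quotients. Because it does not use transitivity, it also admits decompositions that no chain-decomposable quotient provides. The conditions are sufficient for exactness, and we do not claim that they are necessary.
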